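# Limits of Welfare Approximation in Index Coding with Selfish Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In index coding with selfish clients, a server broadcasts coded data chunks to $n$ clients that have side information. The objective is the social welfare, i.e., the total valuation of the served clients minus the number of transmissions. In the multiple unicast scenario, Hsu, Hou, and Sprintson approximate within $\sqrt n$ the best code that combines at most two chunks per transmission. They leave open larger combinations and the multiple multicast scenario. We prove three lower bounds for clients that may combine transmissions when decoding. First, unless P = NP, their ratio cannot be improved to $n^{1/2-\epsilon}$ in polynomial time. Second, for some constant $\delta>0$, it is NP-hard to distinguish unicast instances in which a three-chunk code has welfare $\delta n$ from those in which no code has positive welfare. Both results hold when all valuations are equal and each client has at most two chunks. Third, if a chunk may be wanted by two clients, it is NP-hard to distinguish two-chunk welfare $n^{1-\epsilon}$ from zero welfare. The last two results exclude every finite approximation ratio. All three apply even to mechanisms that are not truthful and that use arbitrary zero-error codes, linear or not, over any alphabet.

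## I. Introduction

A wireless server can serve several clients with one transmission when they have overheard one another's data. Suppose that three clients want chunks $d_1,d_2,d_3$, respectively, and that each already has the other two. The sum $d_1+d_2$ serves two of them, and $d_1+d_2+d_3$ serves all three. The index coding problem [2], [3] asks for the fewest transmissions that serve everyone.

Hsu, Hou, and Sprintson [1] introduced a version in which each client has a valuation, each transmission costs one unit, and clients may be left unserved. The server maximizes the *social welfare*, which is the served valuation minus the cost, and it uses payments to elicit the clients' private information. The polynomial-time schemes of [1] combine at most two chunks per transmission. When all clients want different chunks, one of these schemes obtains a $1/\sqrt n$ fraction of the welfare of the best two-chunk code.

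The restriction to two chunks can be expensive. If every valuation in the example is $1/2$, two-chunk codes at best break even, while $d_1+d_2+d_3$ has welfare $1/2$. One might therefore hope that richer codes improve the ratio $\sqrt n$, or allow the server to compete with a richer benchmark. The concluding section of [1] proposes larger combinations, with clique covers as a possible method. It also asks for a polynomial-time mechanism when several clients want the same chunk. This paper shows that these directions meet strong worst-case barriers.

### A. Contributions

We first identify a class of networks in which no code has higher welfare than the best two-chunk code (Theorem 1). With it, we show that the exponent in $\sqrt n$ is optimal whatever code the server uses (Theorem 2).

We then show that a third chunk destroys approximability. Unless P = NP, no polynomial-time server can always obtain positive welfare, even when a three-chunk code has welfare linear in $n$ (Theorem 3). Finally, we exclude every finite ratio for clique covers and for two-chunk multicast codes (Theorems 4 and 5). Table I collects the results.

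**Table I.** Polynomial-time ratios. The lower bounds assume P $\ne$ NP and allow the server any code.

| scenario | benchmark codes | decoding | ratio in [1] | this paper |
|---|---|---|---|---|
| unicast | two chunks | instant | $1$ | – |
| unicast | two chunks | general | $\sqrt n$ | no ratio $n^{1/2-\epsilon}$ |
| unicast | three chunks | general | – | no finite ratio ($\delta n$ versus $0$) |
| unicast | cliques of any size | instant | – | no finite ratio ($n^{1-\epsilon}$ versus $0$) |
| multicast | two chunks | general | – | no finite ratio ($n^{1-\epsilon}$ versus $0$) |

### B. Related works

For unicast, [1] proves NP-hardness of exact optimization and relates the ratio $\sqrt n$ to a conjecture on directed cycle packing (see [5]). For multicast, it proves that the best two-chunk code is as hard to approximate as a maximum independent set. That bound is polynomial, and its proof restricts the server to two-chunk codes.

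The closest work to Theorem 2 is by Chalermsook, Laekhanukit, and Nanongkai [4], who proved $n^{1/2-\epsilon}$-hardness of packing short directed cycles. Their Theorem 1.5 already implies this hardness for a server *restricted to two-chunk codes*. We use their grid, which they credit to Chuzhoy, and their graph-product argument. Their obstruction is that disjoint paths cannot cross in a planar grid. It does not by itself constrain codes, because coded signals can cross. Theorem 1 supplies the missing step.

Feigenbaum, Papadimitriou, and Shenker [6] showed that the welfare of a multicast tree, another objective of the form valuation minus cost, is NP-hard to approximate within any constant. Within index coding, [7] studies the number of saved transmissions, and [11] proves hardness of maximizing the benefit of a given number of transmissions. The hardness results of [8] and [9] concern the code length, for fixed block lengths and for linear codes over a fixed field, respectively. For unrestricted codes, comparing the broadcast rate with an integer is undecidable [10, Theorem 9], but that result gives no approximation gap.

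The gadget behind Theorem 3 is built from the butterfly network [12], and we add an expander to a constraint graph as in [13]. Theorem 4 adapts Karp's reduction to the clique problem [14].

## II. System model

### A. Network model

We follow the model of [1]. There are chunks $d_1,\dots,d_m$ and clients $1,\dots,n$. Client $i$ wants chunk $w_i$, has a set $H_i\not\ni w_i$ of chunks, and has a rational valuation $v_i$. All our instances have $0<v_i\le1$. We write $\zeta_i=1-v_i$, and we write $v(S)$ and $\zeta(S)$ for the sums over a set $S$ of clients.

In the *multiple unicast scenario*, $m=n$ and $w_i=d_i$. The *dependency graph* then has an arc $(i,j)$ whenever $d_i\in H_j$. In the *multiple multicast scenario*, several clients may want the same chunk.

### B. Coding schemes

A *code* consists of an alphabet $\mathcal A$ of any finite size $q\ge2$ and an encoder $\mathcal A^m\to\mathcal B$. Its cost is $\eta=\log_q|\mathcal B|$. It *serves* client $i$ if the codeword and the chunks in $H_i$ always determine $w_i$. If $S$ is the set of served clients, the welfare is
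$$v(S)-\eta. \tag{1}$$
This definition includes vector and nonlinear codes. Let $W_*$ be the supremum of (1) over all codes.

A *$k$-chunk code* is a scalar linear code over $GF(2)$ in which each transmission is a sum of at most $k$ chunks. Its cost is the number of transmissions. Clients may combine transmissions, which is the *general decoding* of [1]. Under *instant decoding*, each client uses only one transmission. Let $W_k$ be the largest welfare of a $k$-chunk code under general decoding, so that $0\le W_2\le W_3\le W_*$.

The clients on a cycle $C$ of the dependency graph can be served by $|C|-1$ sums of consecutive chunks. The resulting welfare $1-\zeta(C)$ is the *weight* of $C$.

### C. Problem formulation

A *mechanism* here is any algorithm that receives the true instance, chooses a code, and reports its cost and the clients it serves. For a coding matrix, this report can be computed by Gaussian elimination. We impose no incentive constraint, so our bounds cover truthful mechanisms with any payment scheme.

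A mechanism has *ratio $\rho(n)$ against $W_k$* if its welfare is always at least $W_k/\rho(n)$. A finite ratio, however large, requires positive welfare whenever $W_k>0$. Each of our reductions produces either a good simple code or a small value of $W_*$. A mechanism that beats the gap would tell these cases apart through the welfare it reports.

## III. Bounding the welfare of arbitrary codes

Our only information-theoretic tool is the acyclic bound of [3]. Call a sequence of clients *acyclic* if they want distinct chunks and none of them has a chunk wanted by a later one.

**Lemma 1.** *A code that serves an acyclic sequence of $t$ clients has cost at least $t$.*

*Proof.* Fix the chunks that no client in the sequence wants. The codeword then determines the other $t$ chunks one after another, so $|\mathcal B|\ge q^t$. ∎

In a unicast instance, let $\tau(S)$ be the smallest number of vertices that meet all cycles of the subgraph induced by $S$. The remaining vertices of $S$, in topological order, form an acyclic sequence. Hence
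$$W_*\le U:=\max_S\bigl(\tau(S)-\zeta(S)\bigr). \tag{2}$$

This bound need not be attained. We next define a class of networks in which it is.

**Definition 1.** Let $L\ge4$ be even. A directed graph is ***$L$-layered*** if its vertices are partitioned into layers $V_0,\dots,V_{L-1}$ such that

- every arc goes from some $V_t$ to $V_{t+1 \bmod L}$;
- every vertex in an odd layer has at most one incoming and at most one outgoing arc.

In such a graph, a code that improves on a cycle packing must serve additional clients. At the valuation below, those clients cost at least as much as the improvement is worth.

**Theorem 1.** *Suppose that a unicast instance has an $L$-layered dependency graph and that every valuation is $1-\frac{2}{2L+1}$. Let $\nu$ be the largest number of vertex-disjoint cycles of length $L$. Then*
$$W_2=W_*=\frac{\nu}{2L+1}.$$

*Proof.* See Appendix A. ∎

## IV. Lower bounds for the multiple unicast scenario

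### A. Two chunks per transmission: the ratio $\sqrt n$

The two greedy coding schemes of [1, Theorems 3 and 5] have ratios $\max|C|$ and $\sqrt n$ against $W_2$. The proof of the first ratio allows the maximum to be taken over cycles of nonnegative weight. Applying Theorem 1 to a layered form of the grid of [4] gives a lower bound for both.

**Theorem 2.** *Fix rational constants $\lambda\in[0,1)$ and $\epsilon\in(0,1)$, and let $\Delta=n^{(1-\lambda)/2}$. It is NP-hard to distinguish unicast instances with*
$$W_2\ge n^\lambda\qquad\text{from those with}\qquad W_*\le \frac{n^\lambda}{\Delta^{1-\epsilon}}.$$
*This holds even if all clients in an instance have the same valuation, each has at most two chunks, and every cycle of nonnegative weight has length at most $\Delta$.*

*Proof.* See Appendix B. ∎

Unless P = NP, the following hold for polynomial-time mechanisms and every $\epsilon>0$.

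- The ratio $n^{1/2-\epsilon}$ against $W_2$ is impossible (take $\lambda=0$).
- For each fixed rational $c\in(0,1/2]$, consider instances whose cycles of nonnegative weight have length at most $\Delta=n^c$. The greedy ratio $\Delta$ cannot be improved to $\Delta^{1-\epsilon}$ on them.
- The guarantee $W_2/n^{1/3-\epsilon}-O(1)$ is impossible (take $\lambda=1/3$).

### B. Three chunks per transmission: no finite ratio

An optimal two-chunk code splits into cycles, and a cycle of positive weight can be found by a shortest-path computation [1]. Three-chunk codes have no such decomposition. We construct networks in which positive welfare is possible only if a large constraint system is nearly satisfiable.

The construction uses a butterfly as a shared facility. Serving its bottleneck client has a small net cost, after which several signals can pass through it at once. We provide one bottleneck for each label of each variable. A constraint earns a small reward if its signal passes through two bottlenecks with compatible labels. Expansion of the constraint graph prevents a partial labeling from paying for itself.

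**Theorem 3.** *There are constants $v\in(0,1)$ and $\delta>0$ with the following property. Among unicast instances in which every client has valuation $v$ and at most two chunks, it is NP-hard to distinguish*
$$W_3\ge\delta n\qquad\text{from}\qquad W_*=0.$$

*Proof.* See Appendix C. ∎

Thus, unless P = NP, no polynomial-time mechanism has a finite ratio against $W_3$, and none has additive error $o(n)$. The same follows for every larger benchmark, such as all scalar linear codes over $GF(2)$.

The theorem is sharp in three respects.

- The gap has the largest possible order, since $W_*\le n$.
- Three chunks per transmission cannot be replaced by two, because of the ratio $\sqrt n$.
- Two chunks of side information cannot be replaced by one. In that case the cycles of the dependency graph are disjoint, and serving those of positive weight attains (2).

### C. Instant decoding: clique covers

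A *clique code* chooses disjoint groups in which every client has the chunks of all the others. It transmits the sum of each group, so it is instantly decodable. This is the extension suggested in [1].

**Theorem 4.** *Fix $\epsilon>0$. Among unicast instances with equal valuations, it is NP-hard to distinguish those in which a clique code, with cliques of unrestricted size, has welfare at least $n^{1-\epsilon}$ from those with $W_*=0$.*

*Proof.* See Appendix D. ∎

## V. Lower bound for the multiple multicast scenario

A chunk wanted by two clients of valuation $1/2$ pays for a transmission only if both are served. A client with two chunks can decode with the help of either one. These two devices express conjunction and disjunction, and together they encode the vertex cover problem.

**Theorem 5.** *Fix $\epsilon>0$. Among multicast instances in which each chunk is wanted by at most two clients and each client has at most two chunks, it is NP-hard to distinguish $W_2\ge n^{1-\epsilon}$ from $W_*=0$.*

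*Proof.* See Appendix E. ∎

Hence, under general decoding and unless P = NP, no polynomial-time multicast mechanism has a finite ratio against $W_2$. This applies in particular to the mechanisms beyond the Vickrey–Clarke–Groves approach that [1] asks about.

## VI. Concluding remarks

Assuming P $\ne$ NP, the best exponent against two-chunk unicast codes is $1/2$. A third chunk per transmission, or a second request per chunk, removes every finite ratio. Some remarks on the scope follow.

- General decoding is necessary in Theorems 3 and 5. Under instant decoding, each served client can be assigned to one transmission. The best code with at most one transmission then has ratio $n$, and for a bounded number of chunks per transmission it can be found by enumeration.
- The bounds extend to the expected welfare of randomized mechanisms, for polynomially bounded ratios, unless NP = RP. On a negative instance the welfare never exceeds the threshold. On a positive instance it does so with inverse-polynomial probability, because it is at most $n$.
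- Theorem 2 uses valuations below one. It does not settle the approximability of unweighted directed cycle packing.
- We do not claim that the exponent $1/3$ for constant additive loss is optimal.

## Appendix A: Proof of Theorem 1

A cycle of length $L$ has weight $1-\frac{2L}{2L+1}=\frac1{2L+1}$, so $W_2\ge\nu/(2L+1)$. By (2), it remains to show that every set $S$, with $\tau=\tau(S)$, satisfies
$$(2L+1)\tau-2|S|\le\nu. \tag{3}$$

In the subgraph induced by $S$, split every vertex of $V_0$ into a source, which keeps the outgoing arcs, and a sink, which keeps the incoming arcs. Every cycle of the original subgraph contains a segment that becomes a source–sink path. Thus at least $\tau$ vertices are needed to meet all source–sink paths. By Menger's theorem there are $\tau$ vertex-disjoint source–sink paths, and each has exactly $L$ arcs.

Undo the splitting, and let $P$ be the union of these paths. It has $L\tau$ arcs, and its in-degrees and out-degrees are at most one. Hence $P$ is a disjoint union of paths and cycles, with at least $L\tau$ vertices.

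Moreover, $P$ is an induced subgraph. Every arc has an end in an odd layer. A vertex of $P$ in an odd layer is interior to one of the $\tau$ paths, so both of its arcs already belong to $P$.

Let $c$ be the number of cycles of $P$. At most $\nu$ of them consist of just one of the $\tau$ paths, and each of the others uses at least two. Thus $2c-\nu\le\tau$, and
$$\tau\overset{(a)}{\le}c+|S|-L\tau\le\frac{\tau+\nu}{2}+|S|-L\tau,$$
where (a) holds because deleting the vertices of $S$ outside $P$, and one vertex from each cycle of $P$, leaves no cycle. Rearranging gives (3). ∎

## Appendix B: Proof of Theorem 2

Write $\alpha(F)$ for the independence number of a graph $F$. We use the following theorem of Zuckerman [15]: for every $\beta>0$, it is NP-hard to distinguish $g$-vertex graphs with $\alpha(F)\ge g^{1-\beta}$ from those with $\alpha(F)\le g^\beta$.

The construction and Lemma 3 below follow [4]. We give the details because Theorem 1 needs a layered graph.

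### 1) The layered graph

Let $J$ be a graph on $\{1,\dots,N\}$. Take $N$ directed cycles, the $i$-th having vertices $[i,1],\dots,[i,2N]$ in this order. For each edge $ij$ of $J$, identify $[i,i+j]$ with $[j,i+j]$. Each vertex takes part in at most one identification. Call the result $\mathcal R(J)$.

Subdivide every arc once to obtain $\mathcal G(J)$. This graph is $4N$-layered, with $[i,t]$ in layer $2t-2$. It has at most $4N^2$ vertices and in-degrees at most two. Let $\nu(J)$ be its largest number of disjoint cycles of length $4N$. These correspond to cycles of length $2N$ in $\mathcal R(J)$.

We draw part of $\mathcal R(J)$ in a triangular grid, with rows numbered downward and columns rightward. For $1\le i,j\le N$, place $[i,i+j]$ in row $\max(i,j)$ and column $\min(i,j)$. The $i$-th cycle enters row $i$ from the left, turns at the diagonal, and leaves at the bottom of column $i$. An off-diagonal cell $(r,c)$ is of one of two kinds.

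- If $rc$ is an edge of $J$, the cell is a *junction* and contains a single vertex.
- Otherwise it is an *overpass*. It contains two vertices, and a path through it must go straight.

A *route* from row $r$ to column $c$ is a directed path inside the triangle from $[r,r+1]$ to $[c,c+N]$. It moves only rightward and downward. A *fan* is a family of vertex-disjoint routes $P_1,\dots,P_s$, with $P_\ell$ going from row $r_\ell$ to column $c_\ell$, such that
$$r_1<\dots<r_s,\qquad c_1<\dots<c_s,\qquad c_\ell\le r_\ell\ \text{ for all }\ell.$$
Let $\mu(J)$ be the largest size of a fan.

**Lemma 2.** $\alpha(J)\le\nu(J)\le\mu(J)$.

*Proof.* The original cycles indexed by an independent set are disjoint, which gives the first inequality.

A cycle of length $2N$ in $\mathcal R(J)$ takes each value of the second coordinate once, so it contains exactly one vertex $[i,1]$. The vertices outside the triangle are not identified. They form one return path for each $j$, which leads from the bottom of column $j$ through $[j,1]$ to the left of row $j$. The cycle therefore consists of the $i$-th return path and a route from row $i$ to column $i$. Disjoint cycles thus give a fan. ∎

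### 2) Graph products

Let $F$ and $F'$ have $g$ and $g'$ vertices. In the lexicographic product $F\cdot F'$, the pairs $(a,x)$ and $(b,y)$ are adjacent if $ab$ is an edge of $F$, or if $a=b$ and $xy$ is an edge of $F'$. We give $(a,x)$ the number $(a-1)g'+x$.

**Lemma 3.** $\mu(F\cdot F')\le\alpha(F)\mu(F')+g^2$.

*Proof.* Divide the rows and the columns into $g$ bands of width $g'$. Each diagonal block is a copy of the triangle for $F'$. An off-diagonal block $(b,a)$ is a square. It consists entirely of junctions if $ab$ is an edge of $F$, and entirely of overpasses otherwise.

Order the entries of a square block along its left side from bottom to top, and then along its top side from left to right. Order the exits along its bottom side from left to right, and then along its right side from bottom to top. We use two facts.

(i) A junction block is a planar grid, so disjoint routes leave it in the order in which they enter.

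(ii) Every route goes straight through an overpass block.

Fix a fan. We count its routes in two groups.

*Routes that visit a diagonal block.* A route from row $r$ to column $c\le r$ uses only rows at least $r$ and columns at most $c$. If it visits block $(a,a)$, then both $r$ and $c$ lie in band $a$. We say that it has type $a$. It crosses blocks $(a,1),\dots,(a,a-1)$ from left to right, and blocks $(a+1,a),\dots,(g,a)$ from top to bottom.

By (i) and (ii), the routes of type $a$ keep their order in these square blocks. Each enters block $(a,a)$ in a row $r'\ge r$ and leaves it in a column $c'\le c\le r'$. Their parts in that block therefore form a fan for $F'$, so there are at most $\mu(F')$ of them.

If types $a<b$ both occur, then block $(b,a)$ is crossed from left to right and from top to bottom. By (i), it is not a junction block. The types that occur are thus independent in $F$, and this group has at most $\alpha(F)\mu(F')$ routes.

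*Routes that visit no diagonal block.* Discard the first group, and number the remaining routes $P_1,\dots,P_s$ as in the definition of a fan. At most $g-1$ consecutive pairs $(P_\ell,P_{\ell+1})$ start in different bands. Every other pair enters its first block through the same side, with $P_{\ell+1}$ immediately before $P_\ell$.

By (i) and (ii), this relation carries over from block to block unless a junction block *splits* the pair. A split means that $P_{\ell+1}$ is the last route to leave through the bottom and $P_\ell$ is the first to leave through the right. Each block splits at most one pair.

A pair that is never split ends with $c_{\ell+1}<c_\ell$, which a fan does not allow. Hence $s-1\le g-1+\binom g2$, and so $s\le g^2$. ∎

Let $F^0$ be a single vertex and $F^k=F\cdot F^{k-1}$. Products of independent sets are independent, and $\mu(F^0)=1$. Lemmas 2 and 3 therefore give
$$\alpha(F)^k\le\nu(F^k)\le(k+1)g^2\alpha(F)^k. \tag{4}$$

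### 3) The reduction

Set $\beta=\epsilon/6$, $k=\lceil3/\beta\rceil$, and $N=g^k$. We may assume that $g$ exceeds any given constant. By (4), the two cases of Zuckerman's theorem give $\nu(F^k)\ge N^{1-\beta}$ and $\nu(F^k)\le g^3N^\beta\le N^{2\beta}$, respectively.

Let $n$ be the least integer with $n^{1-\lambda}\ge N^{2+2\beta}$. It is polynomial in $g$, and
$$N^{2+2\beta}\le n^{1-\lambda}=\Delta^2\le2N^{2+2\beta}. \tag{5}$$
As the dependency graph, take $\lfloor n/(4N^2)\rfloor$ disjoint copies of $\mathcal G(F^k)$, and add isolated vertices to reach $n$ clients. Use the valuation of Theorem 1 with $L=4N$.

Every cycle length is a multiple of $L$, and cycles of length at least $2L$ have negative weight. Also $L\le\Delta$ by (5). The instance thus has the required form.

In the first case, Theorem 1 and (5) give
$$W_2\ge\frac{n}{8N^2}\cdot\frac{N^{1-\beta}}{9N}\ge\frac{n^\lambda N^\beta}{72}\ge n^\lambda.$$
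In the second case, they give
$$W_*\le\frac{n}{4N^2}\cdot\frac{N^{2\beta}}{8N}\le\frac{n^\lambda}{16N^{1-4\beta}}\overset{(a)}{\le}\frac{n^\lambda}{\Delta^{1-\epsilon}},$$
where (a) uses $\Delta^{1-\epsilon}\le2N^{(1+\beta)(1-6\beta)}\le2N^{1-4\beta}$. ∎

## Appendix C: Proof of Theorem 3

We build a constraint system, translate it into a unicast instance, and then put that instance in the required form.

### 1) A constraint system with no profitable part

We use the PCP theorem in the following form [16]. Consider 3-CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some rational constant $\gamma>0$, it is NP-hard to distinguish satisfiable formulas (the *positive case*) from those in which every assignment violates at least a $2\gamma$ fraction of the clauses (the *negative case*).

Given a formula with $M$ clauses, form its bipartite incidence graph, with the clauses on the left. Add dummy vertices on the right so that both sides have $M$ vertices. Call the vertex set $V$.

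The label set is $\Sigma=\{0,1\}^3$. A label of a clause assigns values to its three variables, and the value of a variable is the first bit of its label. For an edge $e$, let $R_e\subseteq\Sigma\times\Sigma$ contain the pairs in which the clause label satisfies the clause and agrees with the variable.

Next take a bounded-degree bipartite edge expander on the same two sides. One can be constructed in polynomial time from an $M$-vertex expander [13], by taking its bipartite double cover and joining the two copies of each vertex. Add each expander edge that is not yet present, with $R_e=\Sigma\times\Sigma$.

The result is a simple bipartite graph $(V,E)$ with the following properties, where $D$ and $h\in(0,1]$ are rational constants.

- All degrees lie between $1$ and $D$.
- For each $X\subseteq V$, the number $\partial X$ of edges leaving $X$ is at least $h\min(|X|,|V\setminus X|)$.
- In the positive case, some labeling satisfies all edges. In the negative case, every labeling violates at least $\gamma|V|$ edges.

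A set $Y\subseteq V\times\Sigma$ may give a vertex any number of labels. It *satisfies* an edge $e=uz$, with $u$ on the left, if it contains $(u,\sigma)$ and $(z,\sigma')$ for some $(\sigma,\sigma')\in R_e$. Let $s(Y)$ be the number of satisfied edges, and put
$$p(Y)=\frac12\sum_{(u,\sigma)\in Y}\deg u,\qquad\kappa=\frac{\gamma h}{D^2},$$
where the sum includes vertices of both sides.

**Lemma 4.** *In the negative case, $p(Y)\ge(1+\kappa)s(Y)$ for every $Y$.*

*Proof.* Let $X$ be the set of vertices with at least one label in $Y$. Let $t_1$ be the number of unsatisfied edges inside $X$, and let $t_2$ be the total degree of the vertices with at least two labels. The total degree of $X$ is $2(s(Y)+t_1)+\partial X$, so
$$f:=p(Y)-s(Y)\ge\tfrac12(t_1+t_2+\partial X).$$

If $|X|\le|V|/2$, then $f\ge h|X|/2$ and $s(Y)\le D|X|/2$. Thus $f\ge(h/D)s(Y)\ge\kappa s(Y)$.

Otherwise, give each vertex of $X$ one of its labels in $Y$, and label the other vertices arbitrarily. An edge violated by this labeling is counted by $t_1$, or has an end with at least two labels, or has an end outside $X$. Hence
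$$\gamma|V|\le t_1+t_2+D|V\setminus X|\le\frac Dh(t_1+t_2+\partial X)\le\frac{2D}{h}f.$$
Since $s(Y)\le D|V|/2$, we again obtain $f\ge\kappa s(Y)$. ∎

### 2) The unicast instance

Set $\theta=1/(4D^2)$. We use the same symbol for a client and the chunk it wants. In the following table, $u$ ranges over left vertices, $z$ over right vertices, $e=uz$ over edges, and $\sigma,\sigma'$ over labels.

| client | valuation | side information |
|---|---|---|
| label client $a_{u,\sigma}$ | $1-\theta\deg(u)/2$ | $x_e$ for all $e$ at $u$ |
| relay $y_{e,\sigma'}$ | $1$ | $a_{u,\sigma}$ for all $\sigma$ with $(\sigma,\sigma')\in R_e$; $x_{e'}$ for all $e'\ne e$ at $u$ |
| label client $b_{z,\sigma'}$ | $1-\theta\deg(z)/2$ | $y_{e,\sigma'}$ for all $e$ at $z$ |
| edge client $x_e$ | $\theta(1+\kappa)$ | $b_{z,\sigma'}$ for all $\sigma'$; $y_{e',\sigma'}$ for all $\sigma'$ and all $e'\ne e$ at $z$ |

There are $9|E|+8|V|\le25|E|$ clients, and each has at most $8D$ chunks.

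**Lemma 5.** *In the positive case, a binary linear code has welfare at least $\theta\kappa|E|$. In the negative case, $U=0$.*

*Proof.* *Positive case.* Let $\ell$ be a satisfying labeling. Write $a_u=a_{u,\ell(u)}$, $b_z=b_{z,\ell(z)}$, and $y_e=y_{e,\ell(z)}$ for $e=uz$. For all $u$, $e$, and $z$, transmit
$$T_u=a_u+\sum_{e\ni u}x_e,\qquad T_e=x_e+y_e,\qquad T_z=b_z+\sum_{e\ni z}y_e.$$
Clients $a_u$ and $b_z$ decode from $T_u$ and $T_z$. For $e=uz$, client $y_e$ decodes from $T_u+T_e$, and client $x_e$ decodes from $T_z+T_e$.

These clients have total valuation $(|V|-\theta|E|)+|E|+\theta(1+\kappa)|E|$. The cost is $|V|+|E|$, so the welfare is at least $\theta\kappa|E|$.

*Negative case.* Without the edge clients, all arcs have the form $a\to y$ or $y\to b$. Every cycle is therefore a concatenation of *links*, which are walks from one edge client to the next. A link has the form
$$x_e\to(a)\to y_{e',\sigma'}\to(b)\to x_{e''},$$
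where the label clients in parentheses may be absent. The edge $e'$ shares its left end with $e$ and its right end with $e''$. This has two consequences.

1. An edge client has links to at most $D^2-1$ other edge clients, and from at most $D^2-1$ others.
2. If $e''=e$, then $e'=e$, because the graph is simple. There is no arc between $x_e$ and $y_{e,\sigma'}$. The link must then contain both $a_{u,\sigma}$ and $b_{z,\sigma'}$, with $(\sigma,\sigma')\in R_e$.

Fix a set $S$ of clients, and let $Y\subseteq V\times\Sigma$ index its label clients. Call $x_e\in S$ *good* if $Y$ satisfies $e$, and *bad* otherwise. Let $s\le s(Y)$ and $t$ be the numbers of good and bad clients.

By the first consequence, a greedy choice gives a set $I$ of at least $t/(2D^2)$ bad clients with no link between distinct members. By the second, no member of $I$ has a link to itself inside $S$. Deleting from $S$ the edge clients outside $I$ therefore leaves no cycle. Thus
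$$\tau(S)\le s+t-\frac{t}{2D^2},\qquad\zeta(S)=(s+t)\bigl(1-\theta(1+\kappa)\bigr)+\theta p(Y).$$
It follows that
$$\tau(S)-\zeta(S)\le\theta\bigl((1+\kappa)s(Y)-p(Y)\bigr)+t\Bigl(\theta(1+\kappa)-\frac1{2D^2}\Bigr)\overset{(a)}{\le}0,$$
where (a) uses Lemma 4, the choice of $\theta$, and $\kappa\le1$. The empty set attains zero. ∎

### 3) Equal valuations and three-chunk transmissions

**Lemma 6.** *Fix an integer $K\ge2$. A unicast instance with valuations in $(0,1]$ can be transformed in polynomial time into a unicast instance such that*

1. *there are at most $\sum_i(|H_i|+K+1)$ clients, each with valuation $1-1/K$ and at most two chunks;*
2. *the quantity $U$ does not increase;*
3. *if the original instance has a binary linear code of welfare $W$, then the new one has $W_3\ge W-\frac1K\sum_i(|H_i|+1)$.*

*Proof.* Replace client $i$ by a path of clients $i_1,\dots,i_{k_i}$, where
$$k_i=|H_i|+\lfloor K\zeta_i\rfloor+1.$$
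Let $d_{i,t}$ be the chunk wanted by $i_t$, and identify $d_{i,k_i}$ with the original chunk $d_i$. Client $i_t$ has $d_{i,t-1}$ if $t\ge2$, and it has the $t$-th chunk of $H_i$ if $t\le|H_i|$. Give all clients valuation $1-1/K$. Property 1 follows.

For property 2, call the last $\lfloor K\zeta_i\rfloor+1$ clients of a path its *tail*. Arcs enter a path only before its tail and leave it only from its last client. A cycle that meets a path thus contains its whole tail.

Given a set $S'$ of new clients, let $S$ be the set of original clients whose tails lie in $S'$. Every cycle in $S'$ projects to a closed walk in $S$. If a set meets all cycles in $S$, the last clients of its paths therefore meet all cycles in $S'$. Hence $\tau(S')\le\tau(S)$, while $\zeta(S')=|S'|/K\ge\zeta(S)$.

For property 3, suppose that the code serves $S$ with $\eta$ transmissions. By linearity, for each $i\in S$ their span contains a sum $f_i=d_i+\sum_{d\in H_i'}d$ with $H_i'\subseteq H_i$. Define $f_{i,t}$ as the sum of

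- the chunk $d_{i,t}$;
- the chunk $d_{i,t-1}$, if $t\ge2$;
- the $t$-th chunk of $H_i$, if it exists and belongs to $H_i'$.

Client $i_t$ can decode from $f_{i,t}$, and $\sum_tf_{i,t}=f_i$. The sums $f_{i,t}$ with $i\in S$ therefore span a space of dimension at most $\eta+\sum_{i\in S}(k_i-1)$.

Transmit a basis chosen from these sums. This is a three-chunk code that serves the whole path of every $i\in S$. Its welfare is at least
$$\sum_{i\in S}k_i\Bigl(1-\frac1K\Bigr)-\eta-\sum_{i\in S}(k_i-1)=\sum_{i\in S}\Bigl(1-\frac{k_i}K\Bigr)-\eta\ge W-\frac1K\sum_i(|H_i|+1).\qquad∎$$

To finish the proof of Theorem 3, apply Lemma 6 to the instance of Lemma 5 with the constant $K=\lceil50(8D+1)/(\theta\kappa)\rceil$. The new instance has $n\le25|E|(8D+K+1)$ clients.

In the positive case,
$$W_3\ge\theta\kappa|E|-\frac{25|E|(8D+1)}{K}\ge\frac{\theta\kappa|E|}{2}.$$
In the negative case, $U=0$, so $W_*=0$ by (2). The theorem holds with
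$$v=1-\frac1K,\qquad\delta=\frac{\theta\kappa}{50(8D+K+1)}.\qquad∎$$

## Appendix D: Proof of Theorem 4

This appendix and the next use the same amplification. Suppose that a reduction produces an instance with $n_0$ clients such that

- in the positive case, a code of the required kind has welfare at least $1/(4n_0)$;
- in the negative case, every set $S$ of clients contains an acyclic sequence of length at least $v(S)$.

Take $(4n_0^2)^{\lceil1/\epsilon\rceil}$ disjoint copies, with $n$ clients in total. In the positive case, the welfare is at least $n/(4n_0^2)\ge n^{1-\epsilon}$. In the negative case, acyclic sequences from different copies can be concatenated, so Lemma 1 gives $W_*=0$. It thus suffices to establish the two properties above.

Take a 3-CNF formula with $k-1\ge1$ clauses. Create one client for each occurrence of a literal, and one special client, so that $n_0=3k-2$. Two occurrences are adjacent if they lie in different clauses and are not complementary. The special client is adjacent to all others. Each client has exactly the chunks of its neighbors, and every valuation is $2/(2k-1)$. A clique of size $k$ exists exactly when the formula is satisfiable.

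If such a clique exists, transmitting its sum gives welfare at least $1/(2k-1)\ge1/(4n_0)$.

Otherwise, let $S$ be nonempty, and let $t$ be the size of its largest independent subset. That subset is an acyclic sequence. We consider two cases.

1. *$t=1$:* The set $S$ is a clique, so $|S|\le k-1$ and $v(S)<1$.
2. *$t\ge2$:* Each clause contributes at most $t$ clients to $S$. Hence $|S|\le(k-1)t+1\le(k-\frac12)t$, and $v(S)\le t$. ∎

## Appendix E: Proof of Theorem 5

It is NP-hard to decide whether a graph with $g$ vertices and edges $e_1,\dots,e_M$, where $M\ge1$, has a vertex cover of size at most $k\le g$ [14]. Set $\beta=1/(2g+2)$. Create chunks $z_0,\dots,z_M$ and a chunk $d_x$ for each vertex $x$. The $n_0=g+2M+1$ clients are as follows.

| client | wants | has | valuation |
|---|---|---|---|
| root | $z_0$ | $z_M$ | $(k+\frac12)\beta<\frac12$ |
| vertex client $x$ | $d_x$ | $z_0$ | $1-\beta$ |
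| chain client $j$, for $1\le j\le M$ | $z_j$ | $z_{j-1}$ | $\frac12$ |
| edge client $j$, for $e_j=xy$ | $z_j$ | $d_x,d_y$ | $\frac12$ |

We verify the two properties stated in Appendix D.

*A cover $X$ with $|X|\le k$ exists.* Transmit $z_0+d_x$ for $x\in X$ and $z_0+z_j$ for $1\le j\le M$. The span contains the sum of any two chunks involved. The code therefore serves the root, the vertex clients of $X$, and all chain and edge clients. Its welfare is at least
$$(k+\tfrac12)\beta+|X|(1-\beta)+M-(|X|+M)\ge\frac\beta2\ge\frac1{4n_0}.$$

*No such cover exists.* Fix a set $S$ of clients, and let $Q$ be the set of chunks they want. The clients wanting any one chunk have total valuation at most one, so $v(S)\le|Q|$.

List $Q\setminus\{z_0\}$ with the vertex chunks first and the $z_j$ in increasing order. Choosing a client of $S$ for each listed chunk gives an acyclic sequence. We are done unless $v(S)>|Q\setminus\{z_0\}|$.

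In that remaining case the root lies in $S$. Moreover, the total valuation of the other clients of $S$ falls short of $|Q\setminus\{z_0\}|$ by less than $(k+\frac12)\beta<\frac12$. Consequently, $Q$ contains at most $k$ vertex chunks, and $S$ contains both clients of every $z_j\in Q$ with $j\ge1$. Since there is no cover of size at most $k$, some edge $e_j$ has neither of its vertex chunks in $Q$.

Now list the chunks of $Q$ in the order
$$z_j,\ z_{j+1},\dots,z_M,\ z_0,\ \text{the vertex chunks},\ z_1,\dots,z_{j-1},$$
skipping those outside $Q$. Choose the edge client for $z_j$, the root for $z_0$, the vertex clients for the vertex chunks, and the chain clients for the rest. Each chosen client has only chunks that are earlier in the list or outside $Q$. This is an acyclic sequence in $S$ of length $|Q|\ge v(S)$. ∎

## References

[1] Y.-P. Hsu, I-H. Hou, and A. Sprintson, "Joint index coding and incentive design for selfish clients," arXiv:2005.08545, 2020.

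[2] Y. Birk and T. Kol, "Informed-source coding-on-demand (ISCOD) over broadcast channels," in *Proc. IEEE INFOCOM*, 1998.

[3] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

[4] P. Chalermsook, B. Laekhanukit, and D. Nanongkai, "Pre-reduction graph products: Hardnesses of properly learning DFAs and approximating EDP on DAGs," in *Proc. IEEE FOCS*, 2014; arXiv:1408.0828.

[5] M. Krivelevich, Z. Nutov, M. R. Salavatipour, J. Verstraete, and R. Yuster, "Approximation algorithms and hardness results for cycle packing problems," *ACM Trans. Algorithms*, vol. 3, no. 4, 2007.

[6] J. Feigenbaum, C. H. Papadimitriou, and S. Shenker, "Sharing the cost of multicast transmissions," *J. Comput. Syst. Sci.*, vol. 63, pp. 21–41, 2001.

[7] M. A. R. Chaudhry, Z. Asad, A. Sprintson, and M. Langberg, "On the complementary index coding problem," in *Proc. IEEE ISIT*, 2011.

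[8] M. Langberg and A. Sprintson, "On the hardness of approximating the network coding capacity," *IEEE Trans. Inf. Theory*, vol. 57, no. 2, 2011.

[9] D. Chawin and I. Haviv, "Improved NP-hardness of approximation for orthogonality dimension and minrank," *SIAM J. Discrete Math.*, vol. 37, no. 4, 2023.

[10] "Undecidability of bag query containment and unconditional linear information inequalities," arXiv:2612.24918, 2026.

[11] L. Song and C. Fragouli, "Making recommendations bandwidth aware," arXiv:1607.03948, 2016.

[12] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, no. 4, 2000.

[13] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, no. 3, 2007.

[14] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, Plenum, 1972.

[15] D. Zuckerman, "Linear degree extractors and the inapproximability of max clique and chromatic number," *Theory of Computing*, vol. 3, pp. 103–128, 2007.

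[16] U. Feige, "A threshold of $\ln n$ for approximating set cover," *J. ACM*, vol. 45, no. 4, 1998.
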